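# スタック一様単純決定性文法の質問学習における最適指数

Claude

*Autonomous unpublished manuscript*

所属性質問と，仮説をスタック一様単純決定性文法に限った等価性質問による学習を考える．終端記号数を $k$，目標文法のサイズを $s$，それまでに得た最長の反例の長さを $l$ とする．任意の正整数 $J$ に対し，時間 $k^{O(k)}(sl)^{O(J)}l^{(1/2+1/J)k}$ の決定性学習アルゴリズムを与える．また，$s$ への依存が $s^{o(k)}$ である決定性学習では，指数の係数 $1/2$ を改善できないことを計算量的仮定なしに示す．

# The optimal exponent for learning stack uniform simple deterministic grammars

We study learning of stack uniform simple deterministic grammars via membership queries and equivalence queries whose hypotheses are grammars of the same class. Let $k$ be the number of terminals, $s$ the size of the target and $l$ the length of the longest counterexample received so far. Tajima's algorithm tries up to $l^k$ parameter vectors. We show that about the square root of this number is sufficient and necessary. For every positive integer $J$, there is a deterministic learner with running time $k^{O(k)}(sl)^{O(J)}l^{(1/2+1/J)k}$. For $\alpha<1/2$ and any function $f$, no deterministic learner can keep the total size of its queries within $f(k)s^{o(k)}l^{\alpha k}$. The lower bound needs no complexity assumption.

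## 1. Introduction

Regular languages are learnable in polynomial time from membership and equivalence queries [3]. Ishizaka [4] extended this to simple deterministic languages by allowing general context-free grammars as hypotheses. Tajima [1] studied the *stack uniform* simple deterministic grammars, and required the hypotheses to belong to that class. In such a grammar, the first terminal of a rule determines the length of the rule. The list of these lengths is called the parameter vector, and it is hidden from the learner.

Tajima's learner runs one process for each parameter vector that agrees with the positive examples. With $k$ terminals and counterexamples of length $l$, this costs a factor $l^k$. A later version of that work [2] adds superset queries, which we do not use. Jia and Tan [5] infer a related hidden structure, the call and return symbols of a visibly pushdown language, from seed strings under a unique pairing assumption. For the queries of [1], we know of no learner with an exponent smaller than $k$.

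We ask how many parameter vectors a learner really has to try. The answer is about $l^{k/2}$. More precisely, consider deterministic learners whose time is bounded by a function of $k$, times a fixed polynomial in $l$ and the target size, times $l^{\alpha k}$. We show that the infimum of the possible $\alpha$ is exactly $1/2$. This remains true if computation is free and only the total size of the queries is charged.

The exponent comes from convex geometry. Membership queries certify linear inequalities for the hidden vector. On the words seen so far, any vector with nearly the same slacks in these inequalities needs only polynomially more nonterminals than the hidden one. So it is enough to try one vector from each region of a cover of a polytope. The size of this cover has the square-root exponent known from Dudley's approximation of convex bodies [6] and from covers by Macbeath regions [7]. For the lower bound, we place the hidden vectors on paraboloids and force every small hypothesis to select a tangent plane of each.

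## 2. Preliminaries

Let $\Sigma$ be an alphabet with $k\ge2$ terminals. A *weight* is a map $w:\Sigma\to\{-1,0,1,\dots\}$, extended additively to words.

**Definition 1 (Tajima [1])** A context-free grammar $G=(N,\Sigma,P,S)$ is a *stack uniform simple deterministic grammar* (uniSDG) with weight $w$ if the following hold.

- Every rule has the form $A\to aB_1\cdots B_n$ with $a\in\Sigma$, $B_i\in N$ and $n=w(a)+1$.
- There is at most one rule for each pair $(A,a)$.

Its parameter vector is $(w(a)+1)_{a\in\Sigma}$. Its *size* is $|N|$ plus the total length of the right-hand sides.

For $r\ge0$, a word is an *$r$-forest* for $w$ if it has weight $-r$ and all its proper prefixes have greater weight. A 1-forest is a *term*. A letter lowers the weight by at most one, so we have the following facts.

- An $r$-forest is uniquely a concatenation of $r$ terms. Its nonempty suffixes have negative weight.
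- A term is a letter $a$ followed by a $(w(a)+1)$-forest.
- Every nonterminal of a uniSDG derives only terms.

If $u$ is a prefix of a word of $L(G)$, there is a unique $\gamma(u)\in N^*$ with a leftmost derivation $S\Rightarrow^*u\gamma(u)$. We call it the *stack* after $u$. Its length is $1+w(u)$, and $ut\in L(G)$ if and only if $\gamma(u)\Rightarrow^*t$. In particular, $L(G)$ is prefix-free.

The target is a uniSDG $G_t$ with size $s$, weight $w^*$ and language $L$. The learner is deterministic, knows only $\Sigma$, and uses two queries.

**[Membership query]** The input is a word $z$. The answer tells whether $z\in L$.

**[Equivalence query]** The input is a uniSDG $G_h$ with any weight. The answer is yes if $L(G_h)=L$. Otherwise it is a word of the symmetric difference.

Learning ends when an equivalence query is answered yes. The *query cost* is the sum of $|z|+1$ over the membership queries and of the sizes of the hypotheses. Up to a constant factor, it is a lower bound for the running time. As in [8], a bound on time or cost must hold at every moment of a run, with $l$ the length of the longest counterexample received so far. We take $l\ge2$.

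We use three known results.

- **(T1)** [10] Let $b_1,\dots,b_m$ span $\mathbb R^k$. Let $\mu$ be a probability vector maximizing $\det H$, where $H=\sum_i\mu_ib_ib_i^{T}$. Then $b_i^TH^{-1}b_i\le k$, with equality whenever $\mu_i>0$.
- **(T2)** [12] Consider a convex $\Lambda$-Lipschitz function on a rational polytope, given by an oracle for approximate values. The ellipsoid method minimizes it within additive error $\delta$ in time polynomial in the input length, $\log\Lambda$ and $\log(1/\delta)$.
- **(T3)** [13] An integer solution of a rational linear system of inequalities in $k$ variables can be found, if one exists, in time $k^{O(k)}$ times a polynomial in the input length.

## 3. Weights of stack uniform simple deterministic languages

Every $z\in L$ gives an equation $w^*(z)=-1$. A solution of all these equations can still be useless to a learner.

**Example 2** Let $L$ consist of the words $x_1\cdots x_m\,c\,\bar x_m\cdots\bar x_1\#$ with $x_i\in\{a,b\}$. Give $a,b$ weight $1$, give $c$ weight $0$, and give $\bar a,\bar b,\#$ weight $-1$. Then $O(m)$ nonterminals suffice. If every letter except $\#$ has weight $0$, then $L$ still has a uniSDG, but it needs at least $2^m$ nonterminals.

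In this section we find inequalities that control this difference. Let $D$ be a finite set of words of length at most $l$. Let $F=F(D)$ consist of $\varepsilon$ and all factors of words of $D$. The set $F^j$ of concatenations of $j$ members of $F$ is closed under taking factors.

For $u,u'\in F^{14}$, write $u\approx u'$ if
$$ut\in L\iff u't\in L\qquad\text{for all }t\in F^6 .$$
Put $Y=L\cap F^4$. For a word $z$ and positions $0\le i\le j\le|z|$, let $z[i,j]$ be the factor between them, and let $z_i=z[0,i]$. Define the real affine space
$$W(D)=\{w\in\mathbb R^\Sigma\mid w(z)=-1\text{ for all }z\in L\cap F^{20}\}.$$
It contains $w^*$. Appending $z[j,|z|]$ shows that, for $z\in Y$,
$$u\approx z_j\quad\Longrightarrow\quad w(u)=w(z_j)\ \text{ for all }w\in W(D).\tag{1}$$

The next definition is a finite test for the factorization of a residual language into prefix codes. Exact factorizations of this kind underlie the prime normal form of simple grammars [9].

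**Definition 3** Let $z\in Y$ and $i\le j$. Position $j$ *dominates* $i$ if every $t\in F^{10}$ with $z_it\in L$ has a prefix $p$ with $z_ip\approx z_j$.

For $0<j<|z|$, let $\beta(j)$ be the largest $i<j$ that $j$ does not dominate, or $0$ if there is none. A pair $(b,e)$ is *safe* if $b=\beta(j)\le e\le j$ for some such $j$. A safe pair is *local* if $b<e$ and $e$ dominates $b+1$.

Let $\Phi(D)$ be the set of words $z[b,e]$ with $z\in Y$ and $(b,e)$ local. A weight $w$ *fits* $D$ if $w\in W(D)$ and $w(\phi)\ge0$ for all $\phi\in\Phi(D)$.

The pair $(\beta(j),j)$ is always local. Both $W(D)$ and $\Phi(D)$ can be computed in time polynomial in $|D|$, $l$ and $k$, by asking membership queries for all words of $F^{20}$.

**Lemma 4** Let $z\in Y$.

(a) If $(b,e)$ is safe, then every prefix of $z[b,e]$ has nonnegative $w^*$-weight.

(b) If $(b,e)$ is safe, then $z[b,e]$ is a concatenation of words of $\Phi(D)$. So is every proper prefix of $z$.

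Consequently $w^*$ fits $D$, and the words of $Y$ are terms for every weight that fits $D$.

**Proof:** (a) Let $b=\beta(j)\le e\le j$. If $b=0$, the claim holds because $z$ is a $w^*$-term and $j<|z|$. Otherwise $j$ does not dominate $b$.

Suppose the claim fails. Then $z[b,c]$ is a $w^*$-term for some $c$ with $b<c\le j$, and $j$ dominates $c$. Take any $t\in F^{10}$ with $z_bt\in L$. Write $t=t_1t_2$, where $t_1$ is derived from the top symbol of $\gamma(z_b)$. Then $\gamma(z_bt_1)=\gamma(z_c)$, so $z_ct_2\in L$. Hence $t_2$ has a prefix $p$ with $z_j\approx z_cp\approx z_bt_1p$. Thus $j$ dominates $b$, a contradiction.

(b) Use induction on $e$. There is nothing to prove if $e=b$ or if $e$ dominates $b+1$. Otherwise $b<\beta(e)<e$, the pair $(b,\beta(e))$ is safe, and $(\beta(e),e)$ is local. For a nonempty proper prefix, use $z_j=z_{\beta(j)}\,z[\beta(j),j]$ and induction on $j$. ∎

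**Lemma 5** Let $(b,e)$ be local in $z\in Y$, and let $\pi$ be the rule of $G_t$ that produces the letter $z[b,b+1]$. Let $x\in F^4$ be any word derived from the right-hand side of $\pi$. Then $z_bp\approx z_e$ for some nonempty proper prefix $p$ of $x$.

**Proof:** Write $\gamma(z_b)=A\gamma$. By Lemma 4(a), $\gamma(z_e)=\gamma'\gamma$ with $\gamma'\ne\varepsilon$. Let $v$ be a shortest word of $F^6$ derived from $\gamma$. It exists because $\gamma$ derives a suffix of $z$.

We have $z_bxv\in L$ and $xv\in F^{10}$. Since $e$ dominates $b+1$, we can write $xv=pv'$ with $p\ne\varepsilon$ and $z_bp\approx z_e$. Suppose $|p|\ge|x|$. Then $v'$ is a suffix of $v$, so $v'\in F^6$ and $z_ev'\in L$. Hence $\gamma$ derives a proper suffix of $v'$, contrary to the choice of $v$. ∎

**Lemma 6** Let $w$ fit $D$, and let $x,y$ be $r$-forests for $w$. If $ux$ and $uy$ are prefixes of words of $Y$, then $ux\approx uy$.

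**Proof:** We may assume $r\ge1$. Let $v$ be a shortest word of $F^6$ that completes $ux$ or $uy$ to a word of $L$. By symmetry, assume $uxv\in L$. Let $z\in Y$ begin with $uy$, and put $i=|u|$ and $j=|uy|$.

First, $j$ dominates $i$. If $j=|z|$, this holds because $L$ is prefix-free, so we can take $p=t$ in Definition 3. If $j<|z|$, then $w(z[\beta(j),j])\ge0$, while every nonempty suffix of $y$ has negative weight. Thus $\beta(j)<i$.

Therefore $xv=pv'$ with $up\approx uy$. By (1), $w(p)=w(y)=w(x)$, and so $|p|\ge|x|$. Then $v'$ is a suffix of $v$ and $uyv'\in L$. The minimality of $v$ gives $v'=v$ and $p=x$. ∎

**Definition 7** Let $w$ fit $D$. A *context* of $(D,w)$ is a pair $c=(u,v)$ such that $uyv\in D\cap L$ for some $w$-term $y$. Its length is $|uv|$, and $c[x]$ denotes $uxv$. Its *row* is the set of $w$-terms $x\in F$ with $c[x]\in L$.

Fix a positive integer $J$ and put $\rho=\lceil l^{1/J}\rceil$. A weight $w$ that fits $D$ is *close on $D$* if
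$$|w(\phi)-w^*(\phi)|\le\frac{w^*(\phi)}{2\rho}\qquad\text{for all }\phi\in\Phi(D).\tag{2}$$

The rows will be the nonterminals of our hypotheses. A close weight can parse a word quite differently from $w^*$, but it has few rows.

**Theorem 8** If $w$ is close on $D$, then $(D,w)$ has at most $(4sl)^{J+1}$ distinct rows.

**Proof:** The *type* of a nonterminal of $G_t$ is the set of words of $F^2$ that it derives. Consider a context $(u,v)$, and let $\gamma(u)=A_1A_2\cdots$. For $x$ in its row, let $r(x)$ be the least $r$ such that $x$ is a prefix of the part of $xv$ derived from $A_1\cdots A_r$. Choose $y$ in the row with $r=r(y)$ maximum. Then $1\le r\le l$. The *profile* of the context is the sequence of types of $A_1,\dots,A_r$.

*The profile determines the row.* Let $(u',v')$ have the same profile, with chosen word $y'$, and let $x$ be in the row of $(u,v)$. Since $r(x)\le r$, the string $A_1\cdots A_r$ derives $xv_1$ for a prefix $v_1$ of $v$. All factors of $xv_1$ lie in $F^2$, so the first $r$ symbols of $\gamma(u')$ also derive $xv_1$. The rest of $\gamma(u')$ derives a suffix $v_2$ of $v'$. Thus $u'xv_1v_2\in Y$. Lemma 6 gives $u'x\approx u'y'$, and hence $u'xv'\in L$. The reverse inclusion is symmetric.

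*There are few profiles.* For each rule $\pi$ whose right-hand side derives a word of $F^4$, fix one such word $x_\pi$. Put $z=uyv\in Y$ and $i=|u|$. Let $1\le t<r$, and let $e$ be the position where the part of $z$ derived from $A_t$ ends. Then $i<e<|uy|$. Put $b=\beta(e)$.

The word $z[i,e]$ is a $t$-forest for $w^*$, so Lemma 4(a) implies $b<i$. Hence $(b,i)$ is safe. Write $\gamma(z_b)=A\gamma$ and $h=w^*(z[b,e])$. By Lemma 4(a),
$$\gamma(z_e)=A_{t+1}\cdots A_{t'}\,\gamma,\qquad t'=t+h+1.$$

We first show $t'>\rho t$. We have $w^*(z[b,i])=h+t$. Also $w(z[b,e])\ge w(z[b,i])$, because $z[i,e]$ is a proper prefix of the $w$-term $y$. By Lemma 4(b), inequality (2) extends to $z[b,e]$ and $z[b,i]$. Thus
$$\Bigl(1+\frac1{2\rho}\Bigr)h\ \ge\ \Bigl(1-\frac1{2\rho}\Bigr)(h+t).$$
This gives $h\ge(\rho-\frac12)t$, and so $t'>\rho t$.

Next we describe the types of $A_{t+1},\dots,A_{t'}$. Let $\pi$ be the rule applied to $A$. By Lemma 5, $z_bp\approx z_e$ for a nonempty proper prefix $p$ of $x_\pi$. We have $\gamma(z_bp)=B_1\cdots B_n\gamma$, where $B_1\cdots B_n$ depends only on $(\pi,|p|)$. By (1), $n=h+1$.

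Write $z[e,|z|]=y_1\cdots y_nv''$ with $A_{t+g}\Rightarrow^*y_g$ for $1\le g\le n$. This word lies in $F^2$, so it also completes $z_bp$. The unique factorization into terms gives $B_g\Rightarrow^*y_g$. Replacing one $y_g$ by any $w^*$-term of $F^2$ gives a test word in $F^6$. Therefore $B_g$ and $A_{t+g}$ have the same type.

Start with $t=1$, and replace $t$ by $t'$ as long as $t<r$. Since $\rho^J\ge l$, there are at most $J$ steps. The profile is determined by $r$, by $A_1$ and by at most $J$ pairs $(\pi,|p|)$ with $1\le|p|<4l$. So there are at most $sl(4sl)^J$ profiles. ∎

## 4. Learning via membership queries and counterexamples

We first need a short list of weights that contains a close one. Covers with the exponent $k/2$ are known in convex approximation [6, 7]. We prove the deterministic form that we use. The determinant estimate in the proof is an inequality of Ball [11].

**Lemma 9** Let $K\subseteq[0,\lambda]^k$ be a nonempty rational polytope, where $\lambda$ is a positive integer. Let $f_1,\dots,f_m$ be rational affine functions with gradients in $[0,1]^k$ and with $f_i\ge1$ on $K$. For rational $0<\theta\le1$, we can list $(O(k^{3/2}\sqrt\lambda/\theta))^k$ points of $K$, in polynomial time per point, with the following property. For every $x^*\in K$, some listed $x$ satisfies $|f_i(x)-f_i(x^*)|\le\theta f_i(x^*)$ for all $i$.

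**Proof:** Add the functions $x_j+1$, so that the gradients $g_i$ span $\mathbb R^k$. With $\mu$ ranging over probability vectors, define
$$\Omega(x)=\max_\mu\ \tfrac12\log\det\sum_i\mu_i\frac{g_ig_i^T}{f_i(x)^2}.$$
Fix $x^*\in K$ and a maximizing $\mu$ at $x^*$. Put $b_i=g_i/f_i(x^*)$, $H=\sum\mu_ib_ib_i^T$ and $v_i=H^{-1/2}b_i$. For $x\in K$, put
$$r_i=f_i(x)/f_i(x^*)=1+b_i^T(x-x^*),\qquad \tau=\max_i|r_i-1|.$$
By (T1) and the Cauchy–Schwarz inequality, $\tau^2\le k\sum\mu_i(r_i-1)^2$.

Take an orthonormal eigenbasis of $\sum\mu_ir_i^{-2}v_iv_i^T$. The eigenvalue of a basis vector $e$ is the mean of the numbers $r_i^{-2}$ with coefficients $\mu_i(v_i^Te)^2$, which sum to one. Apply the concavity of the logarithm, sum over $e$, and use the equality in (T1). This gives
$$\Omega(x)-\Omega(x^*)\ge-k\sum_i\mu_i\log r_i.$$
Since $\log r\le r-1-(r-1)^2/(2\max(1,r))$, we obtain
$$\Omega(x)-\Omega(x^*)\ge\zeta^T(x-x^*)+\frac{\tau^2}{2+2\tau},\qquad \zeta=-k\sum_i\mu_ib_i\in[-k,0]^k.\tag{3}$$

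So $\Omega$ is convex and $k^{3/2}$-Lipschitz on $K$. It can be evaluated by (T2). Indeed, $\log\det$ is concave in $\mu$. Restricting to $\mu_i\ge\delta/m$ bounds the partial derivatives by $m/\delta$, and lowers the maximum by at most $-\frac k2\log(1-\delta)$.

Cover $[-k\lambda,\lambda]^k$ by a regular grid with $\lceil(k+1)\sqrt{k\lambda}/\theta\rceil$ intervals on each axis. For each grid point $c$, use (T2) to list a point that minimizes
$$\Omega_c(x)=\Omega(x)+\frac{\|x-c\|^2}{2\lambda}$$
on $K$ within error $\theta^2/8$.

Let $c$ be a grid point nearest to $c^*=x^*+\lambda\zeta$, so that $\|c-c^*\|^2\le\theta^2\lambda/4$. For the point $x$ listed for $c$, inequality (3) gives
$$\frac{\theta^2}8\ge\Omega_c(x)-\Omega_c(x^*)\ge\frac{\tau^2}{2+2\tau}+\frac{\|x-x^*+c^*-c\|^2-\|c^*-c\|^2}{2\lambda}\ge\frac{\tau^2}{2+2\tau}-\frac{\theta^2}8.$$
Thus $\tau^2/(2+2\tau)\le\theta^2/4\le\theta^2/(2+2\theta)$, and hence $\tau\le\theta$. ∎

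The learner keeps a growing set $X$ of words of length at most $l$. It also keeps the union $\Gamma$ of the sets $\Phi(X')$ over the present and all earlier values $X'$ of $X$.

**Lemma 10** From $W(X)$ and $\Gamma$ we can compute at most $k^{O(k)}l^{(1/2+1/J)k}$ weights, called *candidates*, such that:

- every candidate lies in $W(X)$ and is nonnegative on $\Gamma$;
- some candidate satisfies the inequality in (2) for all $\phi\in\Gamma$.

The time is $k^{O(k)}l^{(1/2+1/J)k}$ times a polynomial in $|X|$, $|\Gamma|$ and $l$.

**Proof:** Let $m_a$ be the largest number of occurrences of $a$ in a word of $\Gamma$, or $1$ if $a$ does not occur. Use the coordinates $x_a=m_a(w(a)+1)$. Let $K\subseteq[0,20l]^k$ be defined by $w\in W(X)$ and $w(\phi)\ge0$ for $\phi\in\Gamma$. In these coordinates, the functions $f_\phi=w(\phi)+1$ have gradients in $[0,1]^k$.

Obtain $w^\circ$ from $w^*$ by giving weight $-1$ to each letter that occurs in no word of $L$ of length at most $20l$. This affects neither the equations of $W(X)$ nor any $f_\phi$. Over the positions of a word $z\in L$, the nonnegative numbers $w^*(a)+1$ sum to $|z|-1$. Every $\phi\in\Gamma$ is a factor of such a word with $|z|\le4l$. Hence every coordinate of $w^\circ$ is below $20l$, and $w^\circ$ lies in $K$ by Lemma 4.

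Apply Lemma 9 with $\theta=1/(12\rho)$. For each listed $x$, use (T3) to find an integer weight $w$ in $K$ with $|f_\phi(x)-f_\phi(w)|\le\theta f_\phi(w)$ for all $\phi$, if there is one. These weights are the candidates.

For some $x$, the weight $w^\circ$ is a solution. The solution $w$ found for this $x$ satisfies
$$|w(\phi)-w^*(\phi)|\le\frac{2\theta}{1-\theta}\,(w^*(\phi)+1)\le\frac{w^*(\phi)+1}{4\rho}.$$
This implies (2) when $w^*(\phi)\ge1$. When $w^*(\phi)=0$, integrality gives $w(\phi)=0$. ∎

Next we show how to try one candidate. The method is an observation table [3] in which all terms of a counterexample become tests, as suffixes do in [14]. The words of $D$ must not grow beyond length $l$, because their length is raised to the power $k/2$. For this reason we use shortest representatives, as in the learning of cover automata [15].

**Definition 11** Let $w$ fit $D$. The *leader* $c_R$ of a row $R$ is a shortest context with that row. Ties go to the context that appeared first as $D$ grew, and then to a fixed order.

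The nonterminals of the uniSDG $G(D,w)$ are the rows. Its start symbol is the row of $(\varepsilon,\varepsilon)$. For each row $R$ with $c_R=(u,v)$ and each letter $a$, choose a term $y=ay_1\cdots y_n$ with $uyv\in D\cap L$, if there is one. Here the $y_g$ are terms. Add the rule $R\to aR_1\cdots R_n$, where $R_g$ is the row of
$$(uay_{<g},\ y_{>g}v),\qquad y_{<g}=y_1\cdots y_{g-1},\quad y_{>g}=y_{g+1}\cdots y_n.$$
If $D\cap L=\emptyset$, then $G(D,w)$ is the grammar without rules. Useless nonterminals may be removed when the query is asked.

For a word $z$ with $|z|\le l$, let $D+z$ consist of $D$, the word $z$, and all words $c_R[x]$ of length at most $l$, where $R$ is a row and $x$ is a $w$-term that is a factor of $z$.

**Lemma 12** Let $z$ be a counterexample to $G(D,w)$ with $|z|\le l$. If $w$ fits both $D$ and $D+z$, then passing to $D+z$ increases the following triple in lexicographic order:
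$$(\text{number of rows},\ -\text{total length of leaders},\ \text{number of rules}).$$

**Proof:** If $D\cap L=\emptyset$, then $z\in L$ and a first row appears. Assume $D\cap L\ne\emptyset$.

Contexts with different rows keep different rows. Suppose the number of rows does not increase. Then each old row $R$ extends to a unique new row $R'$, and there are no other new rows. Leaders cannot become longer. Suppose none becomes shorter, so that all leaders are unchanged. Every pair $(R,a)$ that had a rule still has one. Suppose no other pair gains a rule.

We prove two claims by induction on the length of a term $x=ax_1\cdots x_n$ that is a factor of $z$. Derivations refer to $G(D,w)$, and Lemma 6 is applied to $D+z$. Write $c_R=(u,v)$.

*(i) If $R\Rightarrow^*x$, then $x\in R'$.* Let the rule for $(R,a)$ come from $y$. By induction $x_g\in R'_g$, so $uay_{<g}x_gy_{>g}v\in L$. Lemma 6 gives $uay_{<g}x_g\approx uay_{<g}y_g$. Hence
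$$uay_{<g}\,x_g\,x_{>g}v\in L\iff uay_{<g}\,y_g\,x_{>g}v\in L.$$
These equivalences, for $g=1,\dots,n$, connect $uxv$ to $uyv\in L$.

*(ii) If $x\in R'$ and $|uxv|\le l$, then $R\Rightarrow^*x$.* The word $uxv$ lies in $(D+z)\cap L$. So $(R,a)$ has a rule in the new grammar, and therefore in the old one. Let the old rule come from $y$. We show that the context $c=(uax_{<g},x_{>g}v)$ has row $R'_g$.

Let $f\in F(D+z)$ be a term with $uay_{<g}fy_{>g}v\in L$. By Lemma 6, $uay_{<g}f\approx uax_{<g}x_g$, so $uay_{<g}fx_{>g}v\in L$. Also $uay_{<g}\approx uax_{<g}$, so $c[f]\in L$. The converse follows by exchanging $x$ and $y$.

Thus $x_g\in R_g'$. The leader of $R_g$ is no longer than $c$, so $|c_{R_g}[x_g]|\le l$. By induction $R_g\Rightarrow^*x_g$ for every $g$, which proves (ii).

The leader of the start symbol is $(\varepsilon,\varepsilon)$, and $z$ is a term if it belongs to $L$ or to $L(G(D,w))$. By (i) and (ii), $z$ belongs to both languages or to neither. This is a contradiction. ∎

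Call a set $D\supseteq X$ *informative* if one of the following holds.

- $W(D)\ne W(X)$.
- Some $\phi\in\Phi(D)$ defines a function $w\mapsto w(\phi)$ on $W(D)$ that no word of $\Gamma$ defines.

This is tested by linear algebra. If $D$ is not informative, then every candidate fits $D$. The learner calls the procedure of Fig. 1 with $l=2$. The variable $\sigma$ is a guess for $s$.

```
Procedure learn(l)
begin
  X := ∅;  Γ := ∅;  σ := 1;
  repeat                                          (one pass)
    compute the candidates from X and Γ;
    for each candidate w do                       (one trial)
      D := X;
      loop
        if D is informative then
          X := D;  Γ := Γ ∪ Φ(D);  start the next pass;
        fi
        if (D,w) has more than (4σl)^(J+1) rows then end this trial; fi
        make an equivalence query with G(D,w);
        if the answer is yes then output G(D,w) and halt; fi
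        let z be the counterexample;
        if |z| > l then abandon this call and run learn(|z|); fi
        D := D + z;
      end
    end
    σ := 2σ;
  end
end.
```
**Fig. 1** The learning algorithm

**Theorem 13** For every positive integer $J$, uniSDGs are learnable from membership queries and equivalence queries with uniSDG hypotheses in deterministic time
$$k^{O(k)}\,(sl)^{O(J)}\,l^{(1/2+1/J)k}.$$
The constants in the exponents are absolute.

**Proof:** There are at most $l$ calls, so it is enough to bound one call.

*The set $X$ changes at most $4sl+k$ times.* The nonempty affine space $W(X)$ can shrink at most $k$ times. For each rule $\pi$ of $G_t$, consider the first value of $X$, if any, for which $F(X)^4$ contains a word derived from the right-hand side of $\pi$. Fix such a word $x_\pi$. It stays in $F(X)^4$ afterwards.

By Lemma 5 and (1), every $\phi\in\Phi(X)$ defines the same function on $W(X)$ as some nonempty proper prefix of some $x_\pi$. Assign such a prefix to each change that brings a new function. The spaces $W(X)$ decrease and $\Gamma$ keeps all earlier words, so no prefix is assigned twice. There are at most $4sl$ prefixes.

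*We always have $\sigma<2s$.* Suppose $\sigma\ge s$, and consider the candidate $w$ given by the second item of Lemma 10. Whenever $D$ is not informative, both $w$ and $w^*$ lie in $W(D)$. On this space each word of $\Phi(D)$ agrees with a word of $\Gamma$. Thus $w$ is close on $D$. By Theorem 8, its trial never exceeds the row limit. So $\sigma$ is not doubled again, and there are $O(sl+k)$ passes.

*Each trial takes polynomial time.* Put $B=(8sl)^{J+1}$. By Lemma 12, a trial makes at most $(B+1)(Bl+1)(Bk+1)$ equivalence queries. Each of them adds at most $Bl+1$ words to $D$. Only $4sl+k$ trials pass their words on to $X$. Hence $|D|$, $|X|$, $|\Gamma|$ and the time of a trial are polynomial in $B$ and $k$.

Lemma 10 now gives the time bound. Every call ends with a correct grammar or with a longer counterexample. ∎

## 5. A lower bound

We construct a language $L_0$ and many targets $L_p$. Each short word separates $L_0$ from few targets, while every small uniSDG differs from $L_0$ on a short word. This form of adversary argument is standard [8, 16]. The difficulty is to keep the counterexamples short enough to reach the exponent $1/2$.

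Fix positive integers $d$ and $q$. Let $M=2^\mu$ tend to infinity, and put $m=dq\mu$ and $Q=\{0,\dots,M-1\}^d$. A *key* is an element $p=(p_1,\dots,p_q)$ of $Q^q$. There are $M^{dq}=2^m$ keys. The alphabet has $k=q(d+2)+4$ letters:
$$\mathtt 0,\ \mathtt 1,\ \mathtt a,\ \mathtt b,\qquad \mathtt c_i,\ \mathtt c'_i,\ \mathtt e_{i1},\dots,\mathtt e_{id}\quad(1\le i\le q).$$
For $t\in Q$, define
$$U_{i,t}=\mathtt c_i\Bigl(\prod_j\mathtt e_{ij}^{\,2(M-t_j)}\Bigr)\mathtt b^{\,dM^2-\|t\|^2},\qquad V_{i,t}=\mathtt c'_i\Bigl(\prod_j\mathtt e_{ij}^{\,2t_j}\Bigr)\mathtt b^{\,dM^2+\|t\|^2}.$$
Both have length at most $n_0=5dM^2$. The number of occurrences of each letter in $U_{i,t}V_{i,t}$ does not depend on $t$.

For a key $p$, let $w_p$ give $\mathtt0,\mathtt1,\mathtt a,\mathtt b$ the weights $0,0,1,-1$, and let
$$w_p(\mathtt e_{ij})=p_{ij},\qquad w_p(\mathtt c_i)=\sum_j(M-p_{ij})^2,\qquad w_p(\mathtt c'_i)=\sum_j(M^2-p_{ij}^2).$$
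Expanding the squares gives
$$w_p(U_{i,t})=\|p_i-t\|^2=-w_p(V_{i,t}).\tag{4}$$
In both words the negative letters come last. So a prefix has weight at least the minimum of $0$ and the weight of the whole word.

Let $h=\lceil\log_2m\rceil+2$. Let $\mathcal N(t)$ consist of the $t'\in Q$ such that every $|t'_j-t_j|$ has the form $c2^e$ with integers $0\le c<2^h$ and $0\le e<\mu$. Then $|\mathcal N(t)|\le\nu$, where $\nu=(16m\mu)^d$. Round each coordinate of $p_i-t$ toward zero, keeping $h$ significant binary digits. The relative error is at most $2^{1-h}\le1/(2m)$. Hence, for all $p$, $i$ and $t$,
$$2m\|p_i-t'\|^2\le\|p_i-t\|^2\quad\text{for some }t'\in\mathcal N(t).\tag{5}$$
Put $R=6m^2n_0\nu$, and take the following product in any fixed order:
$$T_{i,t}=\prod_{t'\in\mathcal N(t)}U_{i,t'}^{\,2m}\ \mathtt b^R\mathtt a^R\ V_{i,t'}^{\,2m}.$$

**Definition 14** Let $\langle i,t\rangle\in\{\mathtt0,\mathtt1\}^+$ be distinct codes of a common length $O(\mu)$. The language $L_0$ is generated by the following linear grammar, where $\kappa\in\{\mathtt0,\mathtt1\}$, $1\le i\le q$, $t\in Q$ and $Z_{q+1}=Z$.
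$$\begin{aligned}
S&\to\mathtt b\mid\mathtt{abb}\mid\mathtt{00b}\mid\mathtt{11b}\mid\mathtt{01}\langle i,t\rangle\,C_{i,t}\,\mathtt b^{R+1}\mid\mathtt{10}\,Z\,\mathtt b\\
C_{i,t}&\to\mathtt a^R\mid\kappa\,\mathtt a\,U_{i,t}\,C_{i,t}\,V_{i,t}\,\mathtt b\,T_{i,t}\,\kappa\\
Z&\to\mathtt{ab}\mid\kappa\,Z_1\,\kappa\\
Z_i&\to\langle i,t\rangle\,U_{i,t}\,Z_{i+1}\,V_{i,t}
\end{aligned}$$
The two copies of $\kappa$ in a rule are equal, and we call them a *bit pair*. A *round* is a passage from $Z$ through $Z_1,\dots,Z_q$ back to $Z$. Its key is the tuple of the $q$ values of $t$ that it uses. Let $L_p$ be the set of words of $L_0$ whose unique derivation has no round with key $p$.

Let $l_0$ be the maximum length of a word of $L_0$ with at most $m$ bit pairs. Since $m$ and $\nu$ are polylogarithmic in $M$, we have $l_0=M^{2+o(1)}$.

**Lemma 15** For large $M$, every $L_p$ has a uniSDG of size at most $M^{2d+5}$.

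**Proof:** Replace $Z_1$ by $Z'_1$ in the rules of $Z$, and add
$$Z'_i\to\langle i,t\rangle U_{i,t}Z_{i+1}V_{i,t}\quad(t\ne p_i),\qquad Z'_i\to\langle i,p_i\rangle U_{i,p_i}Z'_{i+1}V_{i,p_i}\quad(i<q).$$
Factor out common binary prefixes with new nonterminals, so that the rules of each nonterminal begin with distinct terminals. The result is a linear grammar $G_p$ for $L_p$ of size $M^{d+2+o(1)}$.

Extend $w_p$ to nonterminals. Give $S$ weight $-1$, give $C_{i,t}$ weight $R$, and give $Z,Z_i,Z'_i$ weight $0$. A nonterminal made by factoring inherits the weight of its origin. By (4), each right-hand side has the weight of its left-hand side, and its proper prefixes have nonnegative weight.

The *tail* of a rule is the part to the right of its nonterminal. A *configuration* is $S$, or a string $\omega\tau_1\tau_2\cdots\tau_n$ of the following form. The string $\omega$ is a suffix of the right-hand side of a rule used in a derivation, and $\tau_1,\tau_2,\dots$ are the tails of the earlier rules, latest first. Every nonempty suffix of a configuration is a configuration. Let $\mathcal T$ be the set of terms, over terminals and nonterminals, that are prefixes of configurations.

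We build a uniSDG with nonterminals $[\xi]$ for $\xi\in\mathcal T$ and start symbol $[S]$. Let $\xi=A\xi'$. If $A$ is a nonterminal, take each rule $A\to a\eta$. If $A$ is a terminal, take $a=A$ and $\eta=\varepsilon$. Then $a\eta\xi'$ is a term. So $\eta\xi'=\xi_1\cdots\xi_n$ with $n=w_p(a)+1$ and all $\xi_j\in\mathcal T$. Add the rule $[\xi]\to a[\xi_1]\cdots[\xi_n]$. This grammar reads the same letters as $G_p$, step by step, with each configuration cut into terms. Hence it generates $L_p$.

It remains to count the members of $\mathcal T$ that arise from a given $\omega$. We ignore empty tails, and treat factored nonterminals with their origins.

- Suppose $\omega$ belongs to a rule of $S$. There are no tails, so there is at most one term.
- Suppose $\omega$ belongs to a rule of $C_{i,t}$. Then $w_p(\omega)\le R$. The tail $\tau_1$ is $\mathtt b^{R+1}$ or $V_{i,t}\mathtt bT_{i,t}\kappa$. By (4) and (5), the latter has a prefix of weight
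$$-\|p_i-t\|^2-1+2m\|p_i-t'\|^2-R\le-R-1.$$
So the term ends within $\omega\tau_1$, and there are at most three terms.
- Otherwise $w_p(\omega)\le0$. The tails follow the cyclic pattern $V_{q,\cdot},\dots,V_{1,\cdot},\kappa$ and end with $\mathtt b$. The tails $\kappa$ and $V_{i,p_i}$ have weight zero, and all others are negative. The term therefore ends no later than the first negative tail. No round has key $p$, so this tail is among the first $2q$, and at most one tail $\kappa$ precedes it. Its place, its value and that bit give $O(qM^d)$ choices.

Thus $|\mathcal T|\le M^{2d+2+o(1)}$. Each nonterminal has at most $k$ rules, of length at most $dM^2+2$. The size is at most $M^{2d+4+o(1)}$. ∎

Call a word *mild* if it has length at most $l_0$ and lies in $L_0\setminus L_p$ for at most one key $p$.

**Lemma 16** Every uniSDG with fewer than $2^m$ nonterminals disagrees with $L_0$ on a mild word.

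**Proof:** Suppose that such a grammar $G$, with weight $w$, agrees with $L_0$ on all mild words. The words $\mathtt b,\mathtt{abb},\mathtt{00b},\mathtt{11b}$ force
$$w(\mathtt b)=-1,\qquad w(\mathtt a)=1,\qquad w(\mathtt0)=w(\mathtt1)=0.$$
The value $w(U_{i,t}V_{i,t})$ does not depend on $t$. Compare the words of $L_0$ that use $C_{i,t}$ with no bit pair and with one. They give $(1+2m|\mathcal N(t)|)\,w(U_{i,t}V_{i,t})=0$. So we can put
$$\delta_{i,t}=w(U_{i,t})=-w(V_{i,t}).$$

We shall find mild words $u_\chi v_\chi\in L_0$, for $\chi\in\{\mathtt0,\mathtt1\}^m$, that differ only in their $m$ bit pairs. The prefix $u_\chi$ will contain all left bits, and the first $w$-term of $v_\chi$ will contain all right bits.

*Case 1: for some $i$, we have $\delta=\min_t\delta_{i,t}\ge1$.* Choose $t$ attaining the minimum. Take the words that use $C_{i,t}$ with $m$ bit pairs, and cut them before the central $\mathtt a^R$. These words have no rounds, and
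$$v_\chi=\mathtt a^R\Bigl(\prod_{j=1}^mV_{i,t}\,\mathtt b\,T_{i,t}\,\chi_j\Bigr)\mathtt b^{R+1}.$$
We claim that every prefix of $v_\chi$ ending before the final $\mathtt b^{R+1}$ has nonnegative weight.

The blocks $\mathtt b^R\mathtt a^R$ displayed in the definition of $T_{i,t}$ have weight zero. Outside them, the product has at most $m(n_0+2+4mn_0\nu)\le R$ letters, each of weight at least $-1$. This proves the claim for prefixes that do not end inside a block. A prefix ending inside the block for $t'$ in the $j$-th factor has weight at least
$$R-j(\delta+1)+2m\delta_{i,t'}-R\ \ge\ m(\delta-1)\ \ge\ 0.$$
So the first term of $v_\chi$ contains all right bits.

*Case 2: for every $i$, there is $t_i$ with $\delta_{i,t_i}\le0$.* Take the words with $m$ rounds, all with key $(t_1,\dots,t_q)$. They are mild. Cut them before the central $\mathtt{ab}$. Then $w(u_\chi)\le0$, so the stack of $G$ after $u_\chi$ has exactly one symbol. Thus $v_\chi$ is a single term.

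In both cases, write $v_\chi=x_\chi v$, where $x_\chi$ is the first term. The suffix $v$ does not depend on $\chi$, because the two bits have equal weight. For some $\chi\ne\chi'$, the stacks of $G$ after $u_\chi$ and $u_{\chi'}$ have the same top symbol. Hence $u_\chi x_{\chi'}v\in L(G)$. This word has a mismatched bit pair, so it is a mild word outside $L_0$. This is a contradiction. ∎

**Theorem 17** Consider deterministic learners for uniSDGs that use membership queries and equivalence queries with uniSDG hypotheses, with no limit on computation.

(a) Fix $d,q\ge1$ and let $k=q(d+2)+4$. Let $M$ be a sufficiently large power of two. Every learner can be forced to reach query cost $M^{dq}$ on a target of size at most $M^{2d+5}$, while all counterexamples received have length at most $M^{2+o(1)}$.

(b) For $0\le\alpha<1/2$ and any function $f$, no learner has query cost bounded by $f(k)\,(sl)^{o(k)}\,l^{\alpha k}$.

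**Proof:** (a) The adversary answers as follows while the cost, including the current query, is less than $2^m$.

A membership query for $z$ is answered according to $L_0$. A word of $L_0$ has at most $|z|$ rounds, so this answer is wrong for at most $|z|$ targets $L_p$. A hypothesis has fewer than $2^m$ nonterminals, and the adversary returns the mild word of Lemma 16. This is a correct counterexample for all targets $L_p$ but at most one.

The number of excluded keys never exceeds the cost. So some $L_p$ is consistent with all these answers, and none of the equivalence queries has been answered yes. A correct learner must therefore make a query that brings its cost to at least $2^m=M^{dq}$. Any key not excluded before that query gives the required target, by Lemma 15.

(b) Apply the supposed bound to (a) and let $M\to\infty$. We obtain
$$dq\le(2d+7)\,o(k)+2\alpha k,\qquad k=q(d+2)+4.$$
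Fix $d$ with $2\alpha(d+2)<d$. Then the inequality fails for large $q$. ∎

## 6. Conclusions

For deterministic learning of uniSDGs from membership queries and equivalence queries with uniSDG hypotheses, we have proved the following.

- For every $\epsilon>0$, time $k^{O(k)}(sl)^{O(\lceil1/\epsilon\rceil)}l^{(1/2+\epsilon)k}$ is sufficient. The polynomial factor has a large degree, so the gain over the $l^k$ search of [1] is asymptotic and concerns large alphabets.
- The coefficient $1/2$ cannot be lowered, even with unlimited computation, an arbitrary factor $f(k)$ and a factor $s^{o(k)}$.

The same languages are learnable in polynomial time with context-free hypotheses [4]. The factor $l^{k/2}$ is therefore the cost of keeping the hypotheses stack uniform. We have not determined whether $\epsilon$ can be removed while the degree in $s$ stays bounded.
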